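\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{Optimal Approximation of String Submodular Functions\\
under Joint Forward and Backward Curvature Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Chong, Pezeshki, and Moran studied the maximization of a string submodular function over strings of at most $K$ actions. They showed that the greedy strategy attains the fraction $\frac1\sigma(1-e^{-\sigma})$ of the optimum when the total backward curvature is $\sigma\le1$, and the fraction $1-\epsilon$ when the total forward curvature is $\epsilon$. We replace these two bounds by one bound $\rho_K(\sigma,\epsilon)$ and prove that it is best possible for every horizon and every pair of curvatures, including $\sigma>1$. With $n$ actions, a deterministic switching strategy attains $\rho_K$ with $nK^2$ evaluations, whereas for fixed $K$ any better ratio requires $\Omega(n^2)$ evaluations. Beating the limit of $\rho_K$ requires a number of evaluations exponential in $K$ and is NP-hard. The limit has three regimes. In one of them it equals $1-(\sigma-\epsilon)\ln\frac{\sigma}{\sigma-\epsilon}$, which exceeds what either curvature can guarantee alone. For string-matroids we improve the bound $1/(1+\sigma)$ to $1-\sigma/2$ and prove that this too is optimal. String-matroids are therefore strictly harder than matroids in the set setting.
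\end{abstract}

\section{Introduction}

\subsection{Background}
In a sequential decision problem, the reward usually depends on the order of the actions as well as on which actions are taken. Let $\bbA$ be a set of $n$ actions and $\bbA^*$ the set of finite strings over $\bbA$, with repetitions allowed. Given $f:\bbA^*\to\mathbb R$ and a horizon $K\ge2$, we study the problem
\begin{equation}\label{eq:problem}
\text{maximize } f(M)\quad\text{subject to } M\in\bbA^*,\ |M|\le K.
\end{equation}

For string submodular $f$, Zhang \emph{et al.}~\cite{zhang} bounded the performance of the greedy strategy using two curvatures. The forward curvature $\epsilon$ limits how much of its stand-alone value an action loses when it is placed after a string. The backward curvature $\sigma$ limits the loss when it is placed before a string. Their main theorem uses the two curvatures separately, and it concerns one strategy. We ask for the best ratio that any efficient strategy can guarantee when both curvatures are bounded.

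\subsection{Related Work}
For monotone submodular set functions under a cardinality constraint, the greedy algorithm has ratio $1-e^{-1}$~\cite{nwf}, and Nemhauser and Wolsey~\cite{nw} proved matching query lower bounds. For total curvature $\sigma$, Conforti and Cornu\'ejols~\cite{cc} obtained the tight greedy ratios $\frac1\sigma(1-e^{-\sigma})$ for uniform matroids and $1/(1+\sigma)$ for general matroids. Vondr\'ak~\cite{vondrak} showed that the first of these is optimal if only the curvature relative to the optimum is bounded. Sviridenko, Vondr\'ak, and Ward~\cite{svw} showed that the optimal ratio for total curvature is $1-\sigma/e$, for uniform and general matroids alike. Their method splits off a linear part of the objective. Feldman~\cite{feldman} introduced time-varying weights on the two parts, and Harshaw \emph{et al.}~\cite{harshaw} turned this idea into the distorted greedy algorithm. Nikolakaki, Ene, and Terzi~\cite{net} analyzed a greedy algorithm with a rescaled linear part over matroids.

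For strings, the ratio $1-e^{-1}$ is due to Streeter and Golovin~\cite{sg} and Alaei \emph{et al.}~\cite{alaei}. Theorem~1 of~\cite{zhang} bounds the greedy ratio through curvatures relative to the optimal and greedy strings. In terms of the total curvatures it gives
\begin{equation}\label{eq:old}
\frac1\sigma\Big(1-\Big(1-\frac\sigma K\Big)^K\Big)\quad(0<\sigma\le1)
\qquad\text{and}\qquad 1-\epsilon .
\end{equation}
Theorem~4 of~\cite{zhang} gives $1/(1+\sigma)$ for string-matroids. Liu, Chong, and Pezeshki~\cite{lcp} derived a bound of the first form in~\eqref{eq:old} from hypotheses on strings of length at most $K$, and Qian \emph{et al.}~\cite{qian} matched the backward-curvature bound with an evolutionary algorithm; see also the survey~\cite{survey}. Van Over \emph{et al.}~\cite{vanover} gave computable certificates for greedy strings. In terms of $\epsilon$, their result raises the second bound in~\eqref{eq:old} to
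\begin{equation}\label{eq:vo}
\frac1K+(1-\epsilon)\frac{K-1}{K}.
\end{equation}
These are the best published guarantees for string submodular functions in terms of $\sigma$ and $\epsilon$ that we know of.

\subsection{Contributions}
Section~III contains the main result. Theorem~\ref{thm:alg} gives a strategy with an explicit ratio $\rho_K(\sigma,\epsilon)$, and Theorem~\ref{thm:hard} shows that this ratio is optimal throughout the parameter range. The ratio is never below \eqref{eq:old} or~\eqref{eq:vo}. It is strictly above the first bound in~\eqref{eq:old} when $0<\sigma<1$ and $K\ge3$, and strictly above~\eqref{eq:vo} when $\sigma<K\epsilon$. We also show that the backward curvature relative to the optimum cannot by itself support an improvement (Proposition~\ref{prop:local}).

Section~IV shows that the optimal ratio for string-matroids is $1-\sigma/2$. Section~V describes a model in which the two curvatures differ.

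Our strategies borrow the linear splitting of~\cite{svw}, the distorted weights and potential of~\cite{feldman,harshaw}, and the rescaling of~\cite{net}. In particular, the guarantee $1-\sigma/e$ in the special case $\epsilon=\sigma$ is a direct transfer of those ideas. The new content is the joint dependence on $(\sigma,\epsilon,K)$, the range $\sigma>1$, and the matching lower bounds. The product formula in Lemma~\ref{lem:constr} is modeled on the hard functions of~\cite{nw}. The constraint in Theorem~\ref{thm:mathard} has the triangular shape familiar from online matching~\cite{kvv}, and a threshold of $1/2$ is also known for online submodular welfare~\cite{kpv}. Our lower bounds, however, apply to offline strategies.

\section{String Submodularity, Curvature, and Strategies}

\subsection{String Submodularity}
We write concatenation as juxtaposition and identify an action with a string of length one. The empty string is $\varnothing$, the prefix of $M$ of length $j$ is $M_j$, and $a^k$ consists of $k$ copies of $a$. Let $[t]=\{1,\dots,t\}$ and $x_+=\max\{x,0\}$. We assume $f(\varnothing)=0$ and put
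\[
\Delta_f(a\mid M)=f(Ma)-f(M),\qquad w(a_1\cdots a_k)=\sum_{j=1}^k f(a_j).
\]
Following~\cite{zhang}, $f$ is \emph{string submodular} if
\[
\Delta_f(a\mid M)\ge\Delta_f(a\mid MN)\ge0
\qquad(a\in\bbA,\ M,N\in\bbA^*).
\]
The first inequality is the diminishing-return property, and the second is prefix monotonicity.

\subsection{Curvature}
The \emph{total backward curvature} of $f$ is at most $\sigma$ if
\begin{equation}\label{eq:back}
f(aM)-f(M)\ge(1-\sigma)f(a)\qquad\text{for all }a,M,
\end{equation}
and its \emph{total forward curvature} is at most $\epsilon$ if
\begin{equation}\label{eq:forw}
f(Ma)-f(M)\ge(1-\epsilon)f(a)\qquad\text{for all }a,M.
\end{equation}
These are the definitions of~\cite{zhang} with denominators cleared. Let $\cF(\sigma,\epsilon)$ be the class of string submodular functions satisfying both. If $\sigma>1$, placing an action in front of a string may lower its value. Throughout,
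\[
b=1-\epsilon,\qquad c=1-\sigma,\qquad q=1-1/K.
\]

\begin{Lemma}\label{lem:basic}
Let $f$ be string submodular and satisfy~\eqref{eq:back}. For all strings $M$ and $N=a_1\cdots a_k$:
\begin{itemize}
\item[(i)] $f(MN)-f(M)\le\sum_j\Delta_f(a_j\mid M)$, and in particular $f(N)\le w(N)$;
\item[(ii)] $f(MN)\ge f(N)+c\,w(M)$;
\item[(iii)] \eqref{eq:forw} holds with $\epsilon=\min\{1,\sigma\}$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
For (i), telescope and use diminishing returns. For (ii), apply~\eqref{eq:back} once for each entry of $M$. By (i), and by (ii) with an empty second string,
\[
k\,\Delta_f(a\mid M)\ge f(Ma^k)-f(M)\ge c\,k f(a)+c\,w(M)-f(M).
\]
Dividing by $k$ and letting $k\to\infty$ gives $\Delta_f(a\mid M)\ge cf(a)$. Together with prefix monotonicity, this proves (iii).
\end{IEEEproof}

We may therefore assume $0\le\epsilon\le\min\{1,\sigma\}$, that is, $\max\{0,c\}\le b\le1$.

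\subsection{Strategies}
A \emph{strategy} is a possibly randomized algorithm that queries values of $f$ and returns a feasible string. Queries may be adaptive and of any length. Write $\opt(f)$ for the optimal value. A strategy \emph{achieves} $\alpha$ on a class if its output has expected value at least $\alpha\opt(f)$ for every $f$ in the class. A string is \emph{greedy} if each entry maximizes the gain given the preceding entries.

We call $\alpha$ a \emph{barrier} for a class of problems if the following hold for every $\delta>0$.
\begin{itemize}
\item[(H1)] Achieving $\alpha+\delta$ requires $2^{\Omega(K)}$ queries as $K\to\infty$.
\item[(H2)] Achieving $\alpha+\delta$ is NP-hard when the input consists of $K$ in unary and a program that evaluates $f(M)$ in time polynomial in $K+|M|$.
\end{itemize}
In statements about running time, the curvature bounds are fixed rational numbers. The next two lemmas are standard arguments, recorded in the form we need.

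\begin{Lemma}\label{lem:hide}
Let $f_0$ and $f_\pi$, for $\pi$ in a finite set $\Pi$, be objectives with a common constraint and $0<\opt(f_0)\le\alpha\opt(f_\pi)$. Suppose that for each string $M$ there are at most $L$ indices $\pi$ with $f_\pi(M)\ne f_0(M)$. Then a strategy making at most $Q$ queries has expected ratio at most $\alpha+(Q+1)L/|\Pi|$ on some $f_\pi$.
\end{Lemma}
\begin{IEEEproof}
Fix the random choices and run the strategy on $f_0$. For all but $(Q+1)L$ indices, $f_\pi$ agrees with $f_0$ on the queries and on the output. For those indices the run on $f_\pi$ is the same, and its value is at most $\opt(f_0)$. For the others the ratio is at most $1$. Average over $\pi$ and the random choices.
\end{IEEEproof}

Suppose now that each action carries a label in $\{0,1\}$, and let $\cP\subseteq\{0,1\}^r$ be a set of \emph{keys}. Let $p(M)$ be the least $j$ such that the labels of the last $r$ entries of $M_j$ form a key, with $p(M)=\infty$ if there is no such $j$. Note that $p(NM)\le|N|+p(M)$.

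\begin{Lemma}\label{lem:key}
Suppose that for every $\delta>0$ there is $\gamma\in(0,1)$ with the following property. For all large $K$ and $2\le r\le\gamma K$, the class contains objectives $f_\cP$, $\cP\subseteq\{0,1\}^r$, with a common constraint, such that, writing $f_0$ for the objective with no keys:
\begin{itemize}
\item[(a)] $f_\cP(M)=f_0(M)$ whenever $p(M)>K^2$;
\item[(b)] $0<\opt(f_0)\le(\alpha+\delta)\opt(f_\cP)$ whenever $\cP$ is nonempty;
\item[(c)] $\opt(f_0)$ and $f_\cP(M)$ are computable in polynomial time, given a membership test for $\cP$.
\end{itemize}
Then $\alpha$ is a barrier for the class.
\end{Lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:hide} to the one-element sets $\cP$, with $r=\lfloor\gamma K\rfloor$ and $L=K^2$. Achieving $\alpha+2\delta$ forces $Q+1\ge\delta2^r/K^2$, which gives (H1). For (H2), take a Boolean formula in $r\ge2$ variables, let $\cP$ be its set of satisfying assignments, and take a sufficiently large $K\ge r/\gamma$, linear in the size of the formula. A string of ratio at least $\alpha+2\delta$ has value greater than $\opt(f_0)$ exactly when the formula is satisfiable.
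\end{IEEEproof}

\section{Uniform Structure}

This section treats problem~\eqref{eq:problem}. For $y\in[b,1]$ define
\begin{equation}\label{eq:rho}
V_K(y)=1+\sum_{i=1}^{K-1}\max\{b,\ c+(y-c)q^i\},
\qquad
\rho_K(\sigma,\epsilon)=\min_{b\le y\le1}\frac{V_K(y)}{1+(K-1)y}.
\end{equation}

The \emph{switching strategy} makes one run for each $m\in[K]$ and returns the best of the $K$ resulting strings. In run $m$, let $\theta_i=q^{(m-i)_+}$. Start from $S_0=\varnothing$, and for $i=1,\dots,K$ put $S_i=S_{i-1}s_i$, where $s_i$ maximizes the score
\begin{equation}\label{eq:score}
\theta_i\,\Delta_f(a\mid S_{i-1})+(1-\theta_i)\,c\,f(a)
\end{equation}
over $a\in\bbA$. Run $m$ thus switches to greedy choices at stage $m$. The strategy makes at most $nK^2$ queries, all on feasible strings, and it does not use $\epsilon$.

\begin{Theorem}\label{thm:alg}
For every $K\ge2$ and $f\in\cF(\sigma,\epsilon)$, the output $S$ of the switching strategy satisfies
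\[
f(S)\ge\rho_K(\sigma,\epsilon)\opt(f).
\]
\end{Theorem}
\begin{IEEEproof}
By prefix monotonicity there is an optimal string $O=o_1\cdots o_K$ of length $K$. We may assume $f(O)>0$. Define $z>0$ and $y$ by
\[
w(O)=Kz,\qquad f(O)=z\big(1+(K-1)y\big).
\]
Lemma~\ref{lem:basic}(i) gives $y\le1$. Some action $a^*$ has $f(a^*)\ge z$. By~\eqref{eq:forw}, repeating it $K$ times yields at least $z(1+(K-1)b)$, so $y\ge b$.

Let $g=f-cw$. Then $g(a)=\sigma f(a)$, and the score~\eqref{eq:score} equals $\theta_i\Delta_g(a\mid S_{i-1})+cf(a)$. By Lemma~\ref{lem:basic}, for every string $M$,
\begin{equation}\label{eq:avg}
\sum_{j=1}^K\Delta_g(o_j\mid M)\ge f(MO)-f(M)-c\,w(O)\ge g(O)-g(M).
\end{equation}

Fix a run $m$, and for $1\le i\le m$ put
\[
\Psi_i=\theta_i\big(g(S_i)-g(O)\big)+c\,w(S_i).
\]
The score of $s_i$ is at least the average score of $o_1,\dots,o_K$. At the first stage that average is exactly $\theta_1\sigma z+cz$, so
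\[
\Psi_1\ge cz-q^{m-1}\big(g(O)-\sigma z\big).
\]
For $2\le i\le m$ we have $\theta_i-\theta_{i-1}=\theta_i/K$, and~\eqref{eq:avg} gives
\[
\Psi_i-\Psi_{i-1}
=\theta_i\Delta_g(s_i\mid S_{i-1})+cf(s_i)-\frac{\theta_i}{K}\big(g(O)-g(S_{i-1})\big)\ge cz .
\]
Neither step depends on the sign of $c$. Now $g(O)-\sigma z=z(K-1)(y-c)$ and $(K-1)(1-q^{m-1})=\sum_{i=1}^{m-1}q^i$. Since $\theta_m=1$,
\begin{align*}
f(S_m)=\Psi_m+g(O)
&\ge mcz+\sigma z+(1-q^{m-1})\big(g(O)-\sigma z\big)\\
&=z\Big(1+\sum_{i=1}^{m-1}\big(c+(y-c)q^i\big)\Big).
\end{align*}
Each later stage is greedy and gains at least $bf(a^*)\ge bz$. Hence
\begin{equation}\label{eq:run}
f(S_K)\ge z\Big(1+\sum_{i=1}^{m-1}\big(c+(y-c)q^i\big)+(K-m)b\Big).
\end{equation}
Because $y\ge b\ge c$, the terms $c+(y-c)q^i$ are nonincreasing in $i$. For the best $m$, the right side of~\eqref{eq:run} is therefore $zV_K(y)$, which is at least $\rho_K(\sigma,\epsilon)f(O)$.
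\end{IEEEproof}

Run $1$ is greedy, so $S$ also satisfies every lower bound known for greedy strings, including those of~\cite{zhang,lcp,vanover}. The comparison with \eqref{eq:old} and~\eqref{eq:vo} is as follows. Note that~\eqref{eq:vo} equals $1-\epsilon q$.

\begin{Corollary}\label{cor:compare}
\begin{itemize}
\item[(i)] If $0<\sigma\le1$, then
\[
\rho_K(\sigma,\epsilon)=1-\frac1K\sum_{i=1}^{K-1}\min\{\epsilon,\sigma(1-q^i)\}
\ \ge\ 1-\sigma q^K\ \ge\ \frac1\sigma\Big(1-\Big(1-\frac\sigma K\Big)^K\Big).
\]
The first inequality is strict if $\epsilon<\sigma(1-q^{K-1})$. The second is strict if $\sigma<1$ and $K\ge3$.
\item[(ii)] For every $\sigma$ we have $\rho_K(\sigma,\epsilon)\ge1-\epsilon q$, with equality if and only if $\sigma\ge K\epsilon$.
\end{itemize}
\end{Corollary}
\begin{IEEEproof}
(i) When $c\ge0$, $V_K(y)$ is a maximum of functions $u+vy$ with $u\ge1$ and $0\le v\le K-1$. Each quotient $(u+vy)/(1+(K-1)y)$ is nonincreasing, so the minimum in~\eqref{eq:rho} is at $y=1$. This gives the formula. The first inequality follows from $\sum_{i=1}^{K-1}(1-q^i)=Kq^K$. The two sides of the second are the averages over $0\le i<K$ of $1-\sigma+\sigma q^i$ and of $(1-\sigma+\sigma q)^i$. Now use the convexity of $x\mapsto x^i$, which is strict for $i\ge2$.

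(ii) We have $V_K(y)\ge1+(K-1)b$ and $1+(K-1)y\le K$. Both are equalities exactly when $y=1$ and $c+\sigma q\le b$. The last condition is $\sigma\ge K\epsilon$.
\end{IEEEproof}

\emph{Remark:} At the price of an additive loss $\delta$, the strategy need not know $\sigma$ either. Run it for every value in a grid on $[0,K]$ that contains $K$ and has spacing at most $\delta/K$, and keep the best output. If $\sigma\le K$, rounding $\sigma$ up to the grid changes $V_K(y)$, and hence $\rho_K$, by at most $\delta$. If $\sigma>K$, then $\rho_K=1-\epsilon q$, which run $1$ attains by~\eqref{eq:run}.

To obtain a bound free of the horizon, define
\[
J(y)=\int_0^1\max\{b,\ c+(y-c)e^{-t}\}\,dt,\qquad
\rho(\sigma,\epsilon)=\inf_{b\le y\le1,\ y>0}\frac{J(y)}y .
\]
Also let $B(\tau)=c(\tau-1+e^{-\tau})+b(1-\tau)$ and $\tau_1=\min\{1,\ln\frac{\sigma}{\sigma-\epsilon}\}$, with $\tau_1=1$ if $\epsilon=\sigma$.

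\begin{Proposition}\label{prop:limit}
We have $\rho_K\ge\rho$ for all $K$, and $\rho_K\to\rho$ as $K\to\infty$. If $B(\tau_1)\ge0$, which always holds when $\sigma\le1$, then
\[
\rho(\sigma,\epsilon)=
\begin{cases}
1-(\sigma-\epsilon)\ln\dfrac{\sigma}{\sigma-\epsilon},&\epsilon<(1-e^{-1})\sigma,\\[2mm]
1-\sigma/e,&\epsilon\ge(1-e^{-1})\sigma .
\end{cases}
\]
If $B(\tau_1)<0$, then $\rho(\sigma,\epsilon)=1-e^{-\tau_2}$, where $\tau_2$ is the unique zero of $B$ in $[0,\tau_1)$.
\end{Proposition}

Appendix~A contains the proof. We now show that these ratios cannot be improved.

\begin{Theorem}\label{thm:hard}
Fix $0\le\epsilon\le\min\{1,\sigma\}$.
\begin{itemize}
\item[(i)] For every fixed $K\ge2$ and $\delta>0$, achieving $\rho_K(\sigma,\epsilon)+\delta$ on $\cF(\sigma,\epsilon)$ requires $\Omega(n^2)$ queries as $n\to\infty$.
\item[(ii)] The value $\rho(\sigma,\epsilon)$ is a barrier for problem~\eqref{eq:problem} on $\cF(\sigma,\epsilon)$, even with two actions.
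\end{itemize}
\end{Theorem}

Both parts use one construction. Fix $y\in[b,1]$, integers $1\le r<K\le L$, a set $\cP\subseteq\bbA^r$, and an action $\star$. Position $j$ of a string $M$ is \emph{linked} if $M_j$ ends with $P\star^\ell$ for some $P\in\cP$ and $\ell\ge1$. Position $1$ is never linked. Divide $M$ into \emph{blocks} by starting a new block at each unlinked position. If the blocks have lengths $\ell_1,\dots,\ell_k$, put
\[
R(M)=\prod_{i=1}^k(1-\ell_i/K)_+,\qquad
C(M)=K\big(1-\max\{R(M),q^L\}\big),
\]
with $R(\varnothing)=1$. Set $f(\varnothing)=0$ and, for nonempty $M=a_1\cdots a_{|M|}$,
\begin{equation}\label{eq:hardf}
f(M)=1-y+\sum_{j=1}^{|M|}\max\{b,\ c+(y-c)\Delta_C(a_j\mid M_{j-1})\}.
\end{equation}
Let $f_0$ be the function obtained when $\cP$ is empty.

\begin{Lemma}\label{lem:constr}
The function $f$ belongs to $\cF(\sigma,\epsilon)$. It agrees with $f_0$ on every string with no linked position among its first $L$. Moreover $\opt(f_0)=V_K(y)$, and if $\cP$ is nonempty, then
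\begin{equation}\label{eq:planted}
\opt(f)\ge1+(K-1)y-\sigma\max\{r-1,\ Kq^L\}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
\emph{Appending an action.} Let $D(a\mid M)=K(R(M)-R(Ma))$. If the last position of $Ma$ is unlinked, then $D(a\mid M)=R(M)$. Otherwise, let $\ell$ be the length of the last block of $M$, and let $M'$ be $M$ without that block. Then $D(a\mid M)=R(M')$ if $\ell<K$, and $D(a\mid M)=0=R(M)$ if $\ell\ge K$. In every case $D(a\mid M)\ge R(M)\ge R(Ma)$. We claim that for all actions $a,x$,
\begin{equation}\label{eq:D}
D(a\mid Mx)\le\min\{D(a\mid M),\,D(x\mid M)\}.
\end{equation}
If either of the last two positions of $Mxa$ is unlinked, the left side is $R(Mx)$ or $R(M)$, and the claim follows. If both are linked, then $a=x=\star$ and the left side is $D(\star\mid M)$ or $0$. This proves~\eqref{eq:D}. Since
\[
\Delta_C(a\mid M)=\min\{D(a\mid M),\ K(R(M)-q^L)_+\},
\]
inequality~\eqref{eq:D} also holds with $\Delta_C$ in place of $D$. Furthermore $0\le\Delta_C(a\mid M)\le\Delta_C(a\mid\varnothing)=1$.

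It follows that $f(a)=1$ for every action, that all later gains of $f$ lie in $[b,y]$, and that $f$ has diminishing returns. So $f$ is string submodular and satisfies~\eqref{eq:forw}.

\emph{Prepending an action.} Linked entries of $M$ remain linked in $aM$. The blocks of $aM$ therefore arise by merging some of the blocks of $a$ and of $M$. Merging does not increase $R$, because
\[
\big(1-(\ell+\ell')/K\big)_+\le(1-\ell/K)_+(1-\ell'/K)_+ .
\]
Hence $R(aM)\le qR(M)$. This gives both $C(aM)\ge C(M)$ and $R(M)\le q^{|M|}$.

By the second term of the minimum in~\eqref{eq:D}, applied to $\Delta_C$, the successive gains of $C$ along a string are nonincreasing. So for nonempty $M$,
\begin{equation}\label{eq:maxform}
f(M)=1-y+\max_{0\le m\le|M|}\big\{cm+(y-c)C(M_m)+b(|M|-m)\big\}.
\end{equation}
If $m$ attains this maximum, use $m+1$ in the formula for $aM$. Since $C(aM_m)\ge C(M_m)$, we obtain $f(aM)\ge f(M)+c$. This is~\eqref{eq:back}, the case $M=\varnothing$ being trivial.

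\emph{Values.} If none of the first $L$ positions of $M$ is linked, then $R(M_j)=q^j$ for $j\le L$ and $R(M_j)\le q^L$ for $j\ge L$. Thus $C(M_j)=K(1-q^{\min\{j,L\}})$ for all $j$, and $f(M)=f_0(M)$. The same formula shows that $f_0$ equals $V_K(y)$ on every string of length $K$.

For $P\in\cP$, the string $O=P\star^{K-r}$ has a block of length $K-r+1$, so $R(O)\le(r-1)/K$. Taking $m=K$ in~\eqref{eq:maxform} and using $0\le y-c\le\sigma$ gives~\eqref{eq:planted}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
(i) Let $y$ attain the minimum in~\eqref{eq:rho}, and let $r=1$. For $\pi=(P,\star)\in\bbA^2$, let $f_\pi$ be the function~\eqref{eq:hardf} with $\cP=\{P\}$. By~\eqref{eq:planted} we can choose $L$, independently of $n$, so that $\opt(f_0)\le(\rho_K+\delta/2)\opt(f_\pi)$. If $f_\pi(M)\ne f_0(M)$, then $\pi$ is a pair of consecutive entries among the first $L$ entries of $M$. By Lemma~\ref{lem:hide}, achieving $\rho_K+\delta$ with $Q$ queries forces $Q+1\ge\delta n^2/(2L)$.

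(ii) Take $\bbA=\{0,1\}$, each action being its own label, with $\star=0$ and $L=K^2$. Given $\delta$, use the continuity of $J$ to choose a positive rational $y\in[b,1]$ with $J(y)/y<\rho+\delta$. Conditions (a) and (c) of Lemma~\ref{lem:key} hold by Lemma~\ref{lem:constr} and~\eqref{eq:hardf}. Since $Kq^L\le Ke^{-K}\le1$, for $2\le r\le\gamma K$ and nonempty $\cP$ we have
\[
\opt(f_\cP)\ge K(y-\sigma\gamma),\qquad \opt(f_0)=V_K(y)=K\big(J(y)+o(1)\big).
\]
So (b) holds with $\alpha=\rho$ for small $\gamma$ and large $K$.
\end{IEEEproof}

For each horizon, $\rho_K$ is thus the exact optimum among strategies using $o(n^2)$ queries. Proposition~\ref{prop:limit} also gives $\rho(1,1)=1-e^{-1}$ and $\rho(\sigma,1)=0$ for every $\sigma>1$. Beyond $\sigma=1$, an efficient constant-factor guarantee is possible if and only if $\epsilon<1$.

Theorem~1(i) of~\cite{zhang} is stated with the backward curvature relative to an optimal string $O$. This is the least number $\sigma(O)$ such that $f(NO)-f(O)\ge(1-\sigma(O))f(N)$ for all $0<|N|\le K$. The following string analogue of Vondr\'ak's lower bound~\cite{vondrak} explains why Theorem~\ref{thm:alg} uses the total curvature instead. Appendix~B contains the proof.

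\begin{Proposition}\label{prop:local}
For every $s>0$, the value $\frac1s(1-e^{-s})$ is a barrier for problem~\eqref{eq:problem} on the string submodular functions that have an optimal string $O$ with $\sigma(O)\le s$.
\end{Proposition}

\section{Non-uniform Structure}

A nonempty set $I\subseteq\bbA^*$ is a \emph{string-matroid}~\cite{zhang} if it has the following two properties.
\begin{itemize}
\item[1.] Every subsequence of a member of $I$ is in $I$.
\item[2.] If $M,N\in I$ and $|M|<|N|$, then $Ma\in I$ for some entry $a$ of $N$.
\end{itemize}
Let $K$ be the largest length of a member of $I$, assumed finite. By property~2, every member extends to one of length $K$. We now maximize $f$ over $I$, assuming only that $f$ is string submodular with total backward curvature at most $\sigma\le1$. By Lemma~\ref{lem:basic}(iii), this class is $\cF(\sigma,\sigma)$.

\begin{Theorem}\label{thm:matalg}
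Let $S=s_1\cdots s_K$, where $s_i$ maximizes $\Delta_f(a\mid S_{i-1})+cf(a)$ subject to $S_{i-1}a\in I$. Then
\[
f(S)\ge(1-\sigma/2)\opt(f).
\]
\end{Theorem}
\begin{IEEEproof}
Let $O$ be an optimal string of length $K$. As in~\cite[Theorem~3]{zhang}, its entries can be listed as $\hat o_1,\dots,\hat o_K$ with $S_{i-1}\hat o_i\in I$. Indeed, choose them for $i=K,K-1,\dots,1$. At step $i$ the unchosen entries form a member of $I$ of length $i$, and property~2 applies. By the choice of $s_i$, diminishing returns, and Lemma~\ref{lem:basic},
\begin{align*}
f(S)+c\,w(S)&\ge\sum_{i=1}^K\Delta_f(\hat o_i\mid S_{i-1})+c\,w(O)\\
&\ge f(SO)-f(S)+c\,w(O)\\
&\ge f(O)+c\,w(S)-f(S)+c\,w(O).
\end{align*}
Since $c\ge0$ and $w(O)\ge f(O)$, we get $2f(S)\ge(1+c)f(O)$.
\end{IEEEproof}

This exceeds $1/(1+\sigma)$ by $\sigma(1-\sigma)/(2+2\sigma)$. It is below the ratio $1-\sigma/e$ for set functions on matroids~\cite{svw}, and the next theorem shows that the gap is unavoidable.

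\begin{Theorem}\label{thm:mathard}
For $0\le\sigma\le1$, the value $1-\sigma/2$ is a barrier for maximizing functions in $\cF(\sigma,\sigma)$ over string-matroids. One explicit string-matroid on $2K$ actions suffices for each $K$.
\end{Theorem}

Let $\bbA=[K]\times\{0,1\}$. The first coordinate of an action is its \emph{deadline}, and the second is its label. Let $I$ consist of the strings whose $j$th entry has deadline at least $j$, for every $j$. Deleting entries only moves the others earlier, so property~1 holds. Property~2 holds with $a$ the last entry of $N$.

We first define a family of cost functions. Fix $p\in\{0,1,\dots\}\cup\{\infty\}$. For any $M\in\bbA^*$, let $U$ be the set of deadlines appearing at positions greater than $p$, and put
\[
t=|M|-|U|,\qquad Z=\big|[t]\cup U\big| .
\]
We call $(t,U)$ the \emph{state} after $M$. Appending an action of deadline $d$ to $M$ costs
\[
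\min\{d,t\}\ \text{ if } d\notin U,\qquad \min\{d,Z\}\ \text{ if } d\in U .
\]
Let $E_p(M)$ be the total cost of building $M$ entry by entry.

An entry is \emph{fresh} if it enlarges $U$, and \emph{stale} otherwise. A fresh entry leaves $t$ unchanged and costs $\min\{d,t\}$. A stale entry raises $t$ by one and costs $\min\{d,Z\}$; this includes the first $p$ entries, for which $Z=t$. Along a string, $t$, $U$, and $Z$ never decrease, and $t\le Z$. So the cost of appending a given action never decreases as the string grows.

\begin{Lemma}\label{lem:cost}
For all $a$ and $M$:
\begin{itemize}
\item[(i)] $E_{p+1}(aM)\le E_p(M)+K$, where $\infty+1=\infty$;
\item[(ii)] $E_p(M)$ is nondecreasing in $p$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
(i) The entry $a$ costs nothing. Consider an entry of $M$ with deadline $d$, met in state $(t,U)$ in the computation of $E_p(M)$. In the computation of $E_{p+1}(aM)$ it is met in state $(t+1,U)$, and it is fresh in both computations or stale in both. Put $Z^+=|[t+1]\cup U|\le Z+1$. The cost of the entry rises by at most one. Suppose that it does rise.

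If the entry is fresh, then $d>t$ and $d\notin U$. So $[t]\cup U\subseteq[K]\setminus\{d\}$, which gives $Z<K$, and the entry raises $Z$ by one. If the entry is stale, then $Z<d\le K$ and $Z^+=Z+1$. But $Z^+$ is also the value of $Z$ after this entry in the computation of $E_p(M)$.

In both cases the entry raises $Z$ from a value below $K$ in the computation of $E_p(M)$. This happens at most $K$ times.

(ii) Since $E_p(M)=E_\infty(M)$ for $p\ge|M|$, it suffices to prove $E_{p-1}(M)\le E_p(M)$ for $1\le p\le|M|$. Call these the early and the late computation. The first $p$ entries cost the same in both. Let $d_0$ be the deadline at position $p$. From then until the next entry of deadline $d_0$, the late and early states have the form
\[
(t,U)\quad\text{and}\quad(t-1,U\cup\{d_0\}),\qquad d_0\notin U .
\]
After that entry, if there is one, the states coincide. Put $Z^-=|[t-1]\cup U\cup\{d_0\}|$. We compare costs over this interval.

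\emph{Fresh entries of deadline $d\ne d_0$.} The early cost is $\min\{d,t-1\}$ and the late cost is $\min\{d,t\}$. If $d\ge t$, the early computation saves one unit, which we store at $d$. Otherwise the costs agree. Since $t$ never decreases, every $u\in U$ with $u\ge t$ received a unit when it entered $U$.

\emph{Stale entries of deadline $d\ne d_0$.} We have $Z^-\le Z+1$, and $Z^-\le Z$ if $t\notin U$. So the early computation pays at most one extra unit, and only if $t\in U$. Pay with the unit stored at $t$. The entry then raises $t$, so the units stored at the elements $u\ge t$ of $U$ always remain unspent.

\emph{The next entry of deadline $d_0$.} The extra cost is
\[
\min\{d_0,Z^-\}-\min\{d_0,t\}\le(Z^--t)_+\le|\{u\in U:u\ge t\}|,
\]
which the unspent units cover.

Every extra cost is paid from an earlier saving, and (ii) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mathard}]
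For $2\le r<K$ and $\cP\subseteq\{0,1\}^r$, let $p(M)$ be as in Section~II-C and define
\[
f_\cP(M)=|M|-\frac\sigma K\,E_{p(M)}(M).
\]
If $M$ is a prefix of $N$, then either $p(M)=p(N)$ or both exceed $|M|$. In both cases the parameters $p(M)$ and $p(N)$ give the same state after each prefix of $M$, including $M$ itself. Hence $\Delta_{f_\cP}(a\mid M)$ is $1$ minus $\sigma/K$ times the cost of appending $a$ to $M$, and this cost may be computed with the parameter $p(N)$ for any extension $N$ of $M$. Diminishing returns follow from the monotonicity of costs. Costs lie in $[0,K]$, so the gains are nonnegative. Also $f_\cP(a)=1$. Since $p(aM)\le p(M)+1$, Lemma~\ref{lem:cost} gives
\[
E_{p(aM)}(aM)\le E_{p(M)+1}(aM)\le E_{p(M)}(M)+K .
\]
This is~\eqref{eq:back}, so $f_\cP\in\cF(\sigma,\sigma)$.

We check the conditions of Lemma~\ref{lem:key}. Suppose $p(M)>K$. An entry of deadline $d$ at position $j\le K$ costs $\min\{d,j-1\}$. At later positions $t\ge K$, so the cost is $d=\min\{d,j-1\}$ as well. Hence $f_\cP(M)=f_0(M)$, which gives (a).

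Without keys, the $j$th entry of any feasible string costs $j-1$. Thus
\[
\opt(f_0)=K-\sigma(K-1)/2 .
\]
If there is a key, take the feasible string with deadlines $1,2,\dots,K$ whose first $r$ labels spell it. All entries after position $r$ are fresh and are met with $t=r$. Every entry costs at most $r$, so $\opt(f_\cP)\ge K-\sigma r$. Hence (b) holds with $\alpha=1-\sigma/2$ for small $\gamma$ and large $K$. Condition (c) is clear from the formulas.
\end{IEEEproof}

For $\sigma=1$, Theorem~\ref{thm:mathard} shows that the factor $1/2$ proved in~\cite{zhang} for the greedy strategy is optimal among all efficient strategies.

\section{An Application}

Consider harvesting from several sites that deplete with use. Action $a$ works site $i$ for a time $u_i(a)\ge0$ at a yield rate $v_i(a)\in[1,\kappa]$. After a total working time $x$, site $i$ has productivity $\phi_i(x)$, where $\phi_i$ is nonincreasing with values in $[1-\epsilon,1]$. The total harvest is
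\[
f(a_1\cdots a_k)=\sum_i\sum_{j=1}^k v_i(a_j)\int_{x_{i,j-1}}^{x_{i,j}}\phi_i(x)\,dx,
\qquad x_{i,j}=\sum_{l\le j}u_i(a_l).
\]
The assumptions on $\phi_i$ give string submodularity and~\eqref{eq:forw}. Prepending $a$ delays all later work at site $i$ by $u=u_i(a)$. With $X=x_{i,k}$, the later actions lose at most
\[
\kappa\int_0^X\big(\phi_i(x)-\phi_i(x+u)\big)dx
=\kappa\Big(\int_0^u\phi_i-\int_X^{X+u}\phi_i\Big)
\le\kappa\epsilon\,v_i(a)\int_0^u\phi_i
\]
at that site. Summing over the sites gives $f\in\cF(\kappa\epsilon,\epsilon)$.

For $\epsilon=0.3$ and $\kappa=3$, we have $\sigma=0.9$, and the switching strategy guarantees $1-0.6\ln\frac32>0.756$ at every horizon. The limits of the bounds~\eqref{eq:old} are about $0.659$ and $0.7$, and $1-\sigma/e$ is about $0.669$. For $\epsilon=0.5$ and $\kappa=4$, we have $\sigma=2$, so~\eqref{eq:old} gives only $0.5$. Here $B(\tau_1)>0$, and our guarantee is $1-1.5\ln\frac43>0.568$.

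\section{Conclusion}
Under a length constraint, we have determined the optimal approximation ratio for string submodular functions for every pair of total curvatures. A deterministic strategy that switches once from a distorted rule to the greedy rule attains it. Under a string-matroid constraint, the optimal ratio in terms of backward curvature $\sigma\le1$ is $1-\sigma/2$. We have not determined the joint dependence on both curvatures for string-matroids.

\appendices

\section{Proof of Proposition~\ref{prop:limit}}
For $y\in[b,1]$ the function $c+(y-c)e^{-t}$ is nonincreasing in $t$. Therefore
\begin{equation}\label{eq:J}
J(y)=\max_{0\le\tau\le1}\big\{c\tau+(y-c)(1-e^{-\tau})+b(1-\tau)\big\}
=\max_{0\le\tau\le1}\big\{y(1-e^{-\tau})+B(\tau)\big\}.
\end{equation}
The maximum is attained where that function meets $b$, or at $\tau=1$ if it stays above $b$. Also,
\[
V_K(y)=1-y+K\int_0^1\max\{b,\ c+(y-c)q^{\lfloor Kt\rfloor}\}\,dt .
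\]
If $K\tau=m+s$ with $m$ an integer and $0\le s<1$, then
\[
\int_0^\tau q^{\lfloor Kt\rfloor}dt=1-q^m(1-s/K)\ge1-e^{-\tau}.
\]
With~\eqref{eq:J}, this gives $V_K(y)\ge1-y+KJ(y)\ge1-y+Ky\rho$. Since $\rho\le1$ and $1+(K-1)y=1-y+Ky$, we obtain $\rho_K\ge\rho$. For fixed $y>0$, bounded convergence gives $V_K(y)/K\to J(y)$. Hence $\limsup\rho_K\le\rho$.

For $y=1$ the maximum in~\eqref{eq:J} is attained at $\tau_1$. If $B(\tau_1)\ge0$, then
\[
J(y)/y\ge1-e^{-\tau_1}+B(\tau_1)/y\ge J(1),
\]
so $\rho=1-e^{-\tau_1}+B(\tau_1)$. Substituting $\tau_1$ gives the two stated formulas. When $\sigma\le1$, both terms of $B$ are nonnegative on $[0,1]$.

Suppose that $B(\tau_1)<0$. Then $c<0$, so $B$ is strictly decreasing from $B(0)=b\ge0$ and has a unique zero $\tau_2\in[0,\tau_1)$. By~\eqref{eq:J}, $\rho\ge1-e^{-\tau_2}$. If $b>0$, put $y_2=c+(b-c)e^{\tau_2}$. Since $1\le e^{\tau_2}\le(1-c)/(b-c)$, we have $y_2\in[b,1]$. For $y=y_2$ the maximum in~\eqref{eq:J} is attained at $\tau_2$, so $J(y_2)/y_2=1-e^{-\tau_2}$. If $b=0$, then $\tau_2=0$. The integrand of $J(y)$ is at most $y$ and vanishes for $t\ge\ln(1+y/|c|)$. Hence $J(y)/y\to0$ as $y\to0$, and $\rho=0$.

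\section{Proof of Proposition~\ref{prop:local}}
Let $\bbA=\{0,1\}$, $K>s$, $2\le r<K$, and $\lambda=1-s/K$. Define
\[
f(M)=f_\cP(M)=\sum_{j=0}^{|M|-1}\lambda^{\min\{j,\,p(M),\,2K\}} .
\]
The gain of any action after $M$ is $\lambda^{\min\{|M|,p(M),2K\}}$. It is positive and does not increase as $M$ grows, so $f$ is string submodular. Let $O$ be a string of length $K$ that starts with a key if there is one. It minimizes $p$, and so it is optimal.

Let $|N|=l\le K$. From $p(NO)\le l+p(O)$ we get $f(NO)\ge f(N)+\lambda^lf(O)$. Also $f(N)\ge K(1-\lambda^l)/s$ and $f(O)\le K$. Therefore
\[
f(NO)-f(O)\ge f(N)-(1-\lambda^l)K\ge(1-s)f(N),
\]
which says that $\sigma(O)\le s$.

Conditions (a) and (c) of Lemma~\ref{lem:key} are immediate. Finally, $\opt(f_0)=K(1-\lambda^K)/s$, while $\opt(f_\cP)\ge K\lambda^r\ge K-sr$ for nonempty $\cP$. This gives (b) with $\alpha=\frac1s(1-e^{-s})$.

\begin{thebibliography}{99}

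\bibitem{zhang}
Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, and W.~Moran, ``String submodular functions with curvature constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~3, 2016; arXiv:1303.3018.

\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14, pp.~265--294, 1978.

\bibitem{nw}
G.~L. Nemhauser and L.~A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Mathematics of Operations Research}, vol.~3, no.~3, pp.~177--188, 1978.

\bibitem{cc}
M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Applied Mathematics}, vol.~7, no.~3, pp.~251--274, 1984.

\bibitem{vondrak}
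J.~Vondr\'ak, ``Submodularity and curvature: The optimal algorithm,'' \emph{RIMS K\^oky\^uroku Bessatsu}, vol.~B23, pp.~253--266, 2010.

\bibitem{svw}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Mathematics of Operations Research}, vol.~42, no.~4, 2017; arXiv:1311.4728.

\bibitem{feldman}
M.~Feldman, ``Guess free maximization of submodular and linear sums,'' \emph{Algorithmica}, vol.~83, 2021.

\bibitem{harshaw}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi, ``Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications,'' in \emph{Proc. ICML}, 2019; arXiv:1904.09354.

\bibitem{net}
S.~M. Nikolakaki, A.~Ene, and E.~Terzi, ``An efficient framework for balancing submodularity and cost,'' in \emph{Proc. KDD}, 2021; arXiv:2002.07782.

\bibitem{sg}
M.~Streeter and D.~Golovin, ``An online algorithm for maximizing submodular functions,'' in \emph{Proc. NIPS}, 2008, pp.~1577--1584.

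\bibitem{alaei}
S.~Alaei, A.~Makhdoumi, and A.~Malekian, ``Maximizing sequence-submodular functions and its application to online advertising,'' arXiv:1009.4153.

\bibitem{lcp}
Y.~Liu, E.~K.~P. Chong, and A.~Pezeshki, ``Bounding the greedy strategy in finite-horizon string optimization,'' arXiv:1503.07511, 2015.

\bibitem{qian}
C.~Qian, D.-X. Liu, C.~Feng, and K.~Tang, ``Multi-objective evolutionary algorithms are generally good: Maximizing monotone submodular functions over sequences,'' arXiv:2104.09884, 2021.

\bibitem{survey}
Y.~Liu, E.~K.~P. Chong, A.~Pezeshki, and Z.~Zhang, ``Submodular optimization problems and greedy strategies: A survey,'' arXiv:1905.03308, 2019.

\bibitem{vanover}
B.~Van Over, B.~Li, E.~K.~P. Chong, and A.~Pezeshki, ``A performance bound for the greedy algorithm in a generalized class of string optimization problems,'' arXiv:2409.05020, 2024.

\bibitem{kvv}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. STOC}, 1990.

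\bibitem{kpv}
M.~Kapralov, I.~Post, and J.~Vondr\'ak, ``Online submodular welfare maximization: Greedy is optimal,'' in \emph{Proc. SODA}, 2013.

\end{thebibliography}

\end{document}
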